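# Mirrored Sampling With Weighted Recombination on Symmetric Convex Functions: Attraction or Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines which evolution strategies (ESs) with mirrored sampling are locally attracted to the optimum of every convex function that is symmetric about its unique optimum. We fix the step-size and consider all rank-based rules that favor the better member of each mirrored pair, strictly so for at least one pair. An explicit polynomial computed from the weights decides the question. If it is nondecreasing, the optimum is always locally attracting. Otherwise, the expected step can point away from the optimum arbitrarily close to it. The expected step can then even approximate any continuous vector field on an $n$-dimensional ball, up to a change of time scale, on a smooth, strongly convex, symmetric function of $n+1$ variables.

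For random mirroring with pairwise selection, attraction holds only if all weights are equal. With any other weights and small decreasing learning rates, the ES can circle forever in dimension three with high probability. On the same function, the same weights without mirroring give almost sure convergence. We do not cover practical step-size adaptation, or selective mirroring in the range where pairwise selection has no effect.

**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Mirrored sampling replaces the independent mutations of an evolution strategy by antipodal pairs $X\pm\sigma N$. After its analysis for single-parent strategies [8], Auger, Brockhoff and Hansen [4] combined it with weighted recombination. They added *pairwise selection*, which recombines only the better member of a pair and thereby avoids a bias in the step length, and they derived improved convergence rates on spherical functions. Both mechanisms are now options in CMA-ES implementations [9]. Mirrored samples with rank-based weights are also common in policy search [18].

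It is remarked in [4] that the benefit of mirroring need not be confined to neighborhoods in which the fitness is almost linear. Little is known, however, about whether mirroring is safe outside such neighborhoods. Quality gain analysis [1] and the linear convergence proofs for ESs with recombination [20, 11] assume independent samples. Quantile improvement [13, 2] concerns truncation selection in large populations. Analyses of antipodal comparisons [17, 14] aim at recovering a gradient direction. The interpretation of an ES as gradient descent on a smoothed objective [12] requires function values in place of ranks.

A natural test class consists of the convex functions that are symmetric about their optimum. It contains the sphere, all convex quadratics and all norms. On this class, Anderson's inequality [3] implies that the expected step of an unmirrored ES never points away from the optimum, whatever the step-size. Our aim is to find out which mirrored ESs keep this property. For a fixed step-size and the rules of Definition 1 below, we obtain

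- a necessary and sufficient condition on the weights for local attraction on the whole class (Theorems 1 and 3),
- almost sure linear convergence on every norm for pairwise selection with equal weights and for centered ranks, given a small learning rate proportional to the distance to the optimum (Corollary 1),
- for every rule that violates the condition, the approximation of arbitrary vector fields on smooth, strongly convex, symmetric functions, and the same for all rules if symmetry is dropped (Theorem 2), and
- for the violating rules, perpetual cycling of the iterates under small learning rates, and exponential divergence of the scale-invariant mean dynamics on a norm of high dimension (Corollaries 2 and 3).

In particular, weighted recombination and pairwise selection are each safe on the class, while their combination under random mirroring is not. The negative results are in the spirit of Smale's theorem on competing species [19] and of the convex counterexamples of Bolte and Pauwels [7], who also build functions from nested sublevel sets.

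Section 2 describes the algorithms and the deciding polynomial. Section 3 proves attraction, Section 4 constructs the arbitrary dynamics, and Section 5 discusses the scope of the results.

**Notations.** The Euclidean norm is $\|\cdot\|$. The letters $N,N^1,N^2,\dots$ denote independent standard normal vectors, and $\varphi$ is the standard normal density. A function on $\mathbb R^d$ is called *symmetric convex* if it is convex and even and has its unique minimum $0$ at the origin. All results are invariant under translations and under strictly increasing transformations of the fitness. *Smooth* means $C^\infty$.

## 2. MIRRORED RULES AND THEIR DRIFT

### 2.1 The Algorithms

Algorithm 1 is the $(\mu/\mu_{\rm w},\lambda_{\rm iid}+\lambda_{\rm m})$-ES of [4] with $m=\lambda_{\rm iid}$, nonnegative weights, a fixed step-size and no resampling of lengths. The number of positive weights is $\mu$. We include a learning rate $\gamma_k$, as in [6, 13, 18]; in [4] it equals one. Ties are broken uniformly at random.

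> **Algorithm 1** ES with mirroring and pairwise selection
>
> **given** $f$, $X_0$, $\sigma>0$, $0\le\lambda_{\rm m}\le m$, weights $w_1\ge\dots\ge w_m\ge0$ with sum one
>
> **for** $k=0,1,\dots$
> 1. draw $N^1,\dots,N^m$ and evaluate the points $X_k+\sigma N^i$
> 2. choose $\lambda_{\rm m}$ indices, either uniformly (*random mirroring*) or those of the worst points (*selective mirroring*)
> 3. for each chosen $i$, replace $N^i$ by $-N^i$ if $X_k-\sigma N^i$ is the better point
> 4. sort the $m$ vectors by fitness and set $S_k=\sum_\ell w_\ell N^{\ell:m}$
> 5. set $X_{k+1}=X_k+\gamma_k\sigma S_k$

We also consider *plain mirroring*, which ranks all $2m$ points $X_k\pm\sigma N^i$ and recombines them with weights $w_1\ge\dots\ge w_{2m}$, where $\sum|w_j|=1$. The choice $w_j\propto 2m+1-2j$ is known as *centered ranks*.

Our object of study is the *drift* $V(X)=E[S_k\mid X_k=X]$.

### 2.2 Pulls and the Profile

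A *rule* is any prescription of a step $S=\sum_{i=1}^m\omega_iN^i$ whose coefficients $\omega_i\in[-1,1]$ depend only on the ranking of the $2m$ values $f(X\pm\sigma N^i)$ and on independent randomness. A rule need not evaluate all these points. Every rule satisfies $\|V\|\le m$ and $E\|S\|^2\le m^2d$.

All functions below have null level sets, so members of different pairs almost surely do not tie. Condition on the set of unordered pairs $\{\pm N^i\}$. Labels and signs are then uniformly distributed. The *pull* $p_i$ of a pair is the conditional mean of the coefficient of its better member in $S$. It depends only on how the pairs of values interlace and on the position of the pair among them. With $\Delta_i=\operatorname{sign}(f(X+\sigma N^i)-f(X-\sigma N^i))$ we have

$$V(X)=-E\sum_{i=1}^m p_i\Delta_iN^i. \tag{1}$$

**DEFINITION 1.** A rule is a *mirrored rule* if, for every ranking, all pulls are nonnegative and at least one is positive. Let $a_\ell$ be the pull of the $\ell$th best pair when the two members of every pair have adjacent ranks. The *profile* of the rule is

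$$\Psi(g)=m\sum_{\ell=1}^m a_\ell\binom{m-1}{\ell-1}g^{\ell-1}(1-g)^{m-\ell},\qquad 0\le g\le1 .$$

The profile of a mirrored rule is positive on $(0,1)$.

**LEMMA 1.** *The following are mirrored rules.*

| Rule | Condition | $a_\ell$ |
|---|---|---|
| Algorithm 1, random mirroring | $\lambda_{\rm m}\ge1$ | $w_\ell\,\lambda_{\rm m}/m$ |
| Algorithm 1, selective mirroring | $\mu>m-\lambda_{\rm m}$ | $w_\ell\,1_{\{\ell>m-\lambda_{\rm m}\}}$ |
| Plain mirroring | $w_1>w_2$ | $w_{2\ell-1}-w_{2\ell}$ |

PROOF. In plain mirroring, the pull is the difference of the two weights of the pair. It is at least $w_1-w_2$ for the pair containing the best point.

For Algorithm 1, fix all randomness except which member of pair $i$ is drawn, and add the coefficients of the better member in the two cases. If the better member is drawn, the coefficient is nonnegative. The same holds if the worse member is drawn and mirrored. If the worse member would not be mirrored, then neither would the better one, and both face the same competitors. The sum is then a nonnegative difference of weights. Hence $p_i\ge0$.

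The same case distinction gives $p_i>0$ if, in some outcome, the pair is mirrored and receives a positive weight. Under random mirroring, this happens to the pair containing the best of all $2m$ points. Under selective mirroring, the best mirrored pair has rank at most $m-\lambda_{\rm m}+1\le\mu$.

Finally, for an unmirrored pair with adjacent ranks the two coefficients cancel. This gives the values of $a_\ell$. □

Under selective mirroring with $\mu\le m-\lambda_{\rm m}$, the original member of a mirrored pair is never among the $\mu$ best points. Pairwise selection then has no effect, and we do not treat this case.

Let $\Pi(t^+,t^-)$ be $m$ times the expected pull of the first pair, given that its values are $t^+$ and $t^-$. Writing $f^\pm=f(X\pm\sigma N)$, we obtain from (1)

$$V(X)=-E\big[\Pi(f^+,f^-)\operatorname{sign}(f^+-f^-)\,N\big]. \tag{2}$$

We use two properties of $\Pi$.

**(P1)** Let $H$ be the distribution function of $f^+$. Moving one argument of $\Pi$ from $t$ to $t'$ changes $\Pi$ by at most $2m^2|H(t)-H(t')|$. Indeed, the pull can change only if one of the other values lies between $t$ and $t'$.

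**(P2)** Suppose that, along a sequence of problems, $f^+$ and $f^-$ converge almost surely to a common limit with continuous distribution function $H_0$. If $t^\pm\to t$, then $\Pi(t^+,t^-)\to\Psi(H_0(t))$. Indeed, all pairs eventually have adjacent ranks, and the limiting number of better pairs is binomial with parameters $m-1$ and $H_0(t)$.

## 3. ATTRACTION ON SYMMETRIC CONVEX FUNCTIONS

### 3.1 The Direction of the Drift

Symmetry turns a comparison of two antipodal points into a comparison of two points on a line parallel to $X$.

**LEMMA 2.** *Let $f$ be symmetric convex and $\sigma,R>0$. Let $\Theta\ge0$ be bounded, nondecreasing, and positive on $(0,\infty)$. There is $\kappa>0$ such that*

$$E\big[\Theta(\max\{f^+,f^-\})\operatorname{sign}(f^+-f^-)\,N\cdot X\big]\ge\kappa\|X\|\qquad\text{for }\|X\|\le R .$$

*If $f$ is a norm and $\Theta=1$, a single $\kappa$ works for all $X$ and $\sigma$.*

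PROOF. Let $X\ne0$. Put $e=X/\|X\|$ and $\rho=\|X\|/\sigma$, and write $N=N_\perp+te$ with $N_\perp\perp e$. Fix $N_\perp$ and consider the convex function $\psi(t)=f(\sigma N_\perp+\sigma te)$. Since $f$ is even, $f^\pm=\psi(t\pm\rho)$.

By convexity, $f^+-f^-$ is nondecreasing in $t$. Where it is positive, $\max\{f^+,f^-\}=\psi(t+\rho)$ increases. Where it is negative, $\max\{f^+,f^-\}=\psi(t-\rho)$ decreases. Therefore

$$h(t)=\Theta(\max\{f^+,f^-\})\operatorname{sign}(f^+-f^-)$$

is nondecreasing, and

$$\int th(t)\varphi(t)\,dt=\int_0^\infty t\,(h(t)-h(-t))\,\varphi(t)\,dt\ge(h(t_0)-h(-t_0))\,\varphi(t_0)\ge0$$

for every $t_0>0$.

Let $f_1=\max_{\|z\|\le1}f(\sigma z)$. Choose $t_0\ge R/\sigma$ such that $f(\sigma z)>f_1$ for $\|z\|\ge t_0$. If $\|N_\perp\|\le1$, then $\psi(t_0+\rho)>f_1\ge\psi(0)$. Since $0\le t_0-\rho<t_0+\rho$, convexity gives $\psi(t_0-\rho)<\psi(t_0+\rho)$. Thus $h(t_0)\ge\Theta(f_1)$, and likewise $h(-t_0)\le-\Theta(f_1)$. We can take $\kappa=2\Theta(f_1)\varphi(t_0)P(\|N_\perp\|\le1)$.

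For a norm, let $L$ be the ratio of its maximum to its minimum on the unit sphere, and take $t_0=3L$. If $\|N_\perp\|\le1$, then $\psi(t)/(\sigma f(e))$ lies between $|t|-L$ and $|t|+L$. For $\rho\le t_0$ this gives $\psi(t_0+\rho)>\psi(0)$, and we argue as before. For $\rho>t_0$ it gives $\psi(t_0+\rho)>\psi(t_0-\rho)$ directly. □

Part (a) of the next theorem is a strict form of Anderson's inequality and serves as the baseline.

**THEOREM 1.** *Let $f$ be symmetric convex and $\sigma>0$.*

*(a) For Algorithm 1 with $\lambda_{\rm m}=0$ and $w_1>w_m$, the drift is continuous and $V(X)\cdot X<0$ for all $X\neq0$.*

*(b) For a mirrored rule with nondecreasing profile, there are $\kappa,R>0$ such that*

$$V(X)\cdot X\le-\kappa\|X\|\qquad\text{for }\|X\|\le R. \tag{3}$$

*(c) Consider random mirroring with $\lambda_{\rm m}\ge1$ and $w_1=\dots=w_m$, or plain mirroring with centered ranks. Then every $R<\infty$ admits a $\kappa>0$ satisfying (3). If $f$ is a norm, so does $R=\infty$.*

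PROOF. (a) Ties have probability zero, so $V$ is continuous. The expected weight of an offspring is a continuous, nonincreasing and nonconstant function of its value. Hence $V(X)$ is a nonzero positive mixture of vectors $E[N1_K(X+\sigma N)]$, where $K$ ranges over sublevel sets with nonempty interior. The inner product of such a vector with $X$ equals $\sigma g'(1)$, where $g(\rho)=P(\rho X+\sigma N\in K)$.

The function $g$ is even and analytic and tends to zero at infinity. It is log-concave because convolutions of log-concave functions are log-concave [15]. Thus $g'(1)\le0$. Equality would make $g$ constant on $[-1,1]$, and hence everywhere, which is impossible.

(b) Let $H_0$ be the distribution function of $f(\sigma N)$, and let $\Theta=\Psi\circ H_0$. As $X\to0$, both $\Theta(\max\{f^+,f^-\})$ and, by (P2), $\Pi(f^+,f^-)$ tend to $\Theta(f(\sigma N))$. By dominated convergence, replacing the latter by the former in (2) changes $V$ by $o(1)$. Lemma 2 gives (3) for small $R$.

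(c) Put $V_1=-E[\operatorname{sign}(f^+-f^-)N]$. With equal weights, $V=(\lambda_{\rm m}/m)V_1$, and Lemma 2 applies with $\Theta=1$.

The centered rank of a point $j$ is proportional to $\sum_{j'\ne j}\operatorname{sign}(f_{j'}-f_j)$. The terms in which $j'$ is the mirror image of $j$ contribute a positive multiple of $V_1$. In all other terms the two points are independent. By the argument for (a), their contribution to $V\cdot X$ is nonpositive. □

### 3.2 Convergence of the Iterates

In part (ii) below, the learning rate takes over the role of the idealized scale-invariant step-size of [4]. The mutation strength stays constant.

**COROLLARY 1.** *(i) In cases (a) and (c), let the learning rates be deterministic and positive, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Then $X_k\to0$ almost surely from every starting point.*

*(ii) Suppose that (3) holds and that $\gamma_k\sigma=\gamma\|X_k\|$ with $0<\gamma<\kappa/(m^2d)$. With probability at least $1-\|X_0\|^2/R^2$,*

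$$\limsup_{k\to\infty}\frac1k\ln\|X_k\|\le-\frac{\gamma\kappa}2 .$$

*For the rules in (c), this holds almost surely on every norm.*

PROOF. We have

$$E[\|X_{k+1}\|^2\mid X_k]\le\|X_k\|^2+2\gamma_k\sigma V(X_k)\cdot X_k+\gamma_k^2\sigma^2m^2d .$$

In (i), adding $\sigma^2m^2d\sum_{j\ge k}\gamma_j^2$ to $\|X_k\|^2$ gives a nonnegative supermartingale, as in [16]. Almost surely, $\|X_k\|$ therefore converges and $\sum\gamma_k|V(X_k)\cdot X_k|<\infty$. Since $|V(X)\cdot X|$ is bounded away from zero on compact sets not containing $0$, the limit is zero.

In (ii), the right-hand side is at most $(1-\gamma\kappa)\|X_k\|^2$ while $\|X_k\|\le R$. Hence $(1-\gamma\kappa)^{-k}\|X_k\|^2$, stopped when $X_k$ leaves this ball, is a nonnegative supermartingale. It is almost surely bounded, and it exceeds $R^2$ with probability at most $\|X_0\|^2/R^2$. □

## 4. ARBITRARY DYNAMICS ON STRONGLY CONVEX FUNCTIONS

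We now fix a mirrored rule. Write $X=(x,y)$, $N=(A,B)$ and $V=(V_x,V_y)$ in $\mathbb R^n\times\mathbb R$, and let

$$D=\{x:\|x-2e_1\|\le1\},\qquad \alpha(t)=\Psi(P(B^2\le t)),\qquad \phi(t)=\varphi(\sqrt t).$$

Our functions are narrow valleys around $y=0$ whose level surfaces are slightly tilted, by an amount that depends on the level. The tilt makes the rank of an offspring depend on $A$, with opposite signs on the two sides of the valley. Under independent sampling, the two sides cancel to leading order. A comparison within a pair favors one side, so that a net drift along the valley remains.

### 4.1 A Family of Convex Functions

Let $J=[t_1,t_2]\subset(0,\infty)$. Let $s_t(x)$ and $c_t(x)$ be smooth in $(t,x)$ and vanish for $t\notin J$. We assume that $s_t$ is affine, with gradient $b_t$, and that $c_t$ is convex on $\|x\|\le6$. Let $\zeta$ be smooth, even and convex with bounded Hessian, zero for $\|x\|\le4$, and at least $t_2+1$ for $\|x\|\ge5$. For $0\le\tau\le\sigma^2$, define

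$$Q_t(x,y)=\big(y/\sigma+\sigma s_t(x)\big)^2+\sigma^2c_t(x)+\zeta(x)+\tau\|x\|^2 .$$

For $t\notin J$, this equals $Q_0=y^2/\sigma^2+\zeta(x)+\tau\|x\|^2$.

**LEMMA 3.** *Let $\sigma$ be small. For $\|x\|<6$, the equation $t=Q_t(x,y)$ has a unique solution $T(x,y)$, and*

$$\operatorname{sign}(T-t)=\operatorname{sign}(Q_t-t)\qquad\text{for all }t. \tag{4}$$

*Extended by $Q_0$, the function $T$ is smooth on $\mathbb R^{n+1}$. If $\tau>0$, there is a strictly increasing $\Gamma$ such that $f=\Gamma\circ T$ is smooth and strongly convex, with Lipschitz gradient and minimizer $0$. If all $s_t$ are linear and all $c_t$ are even, then $f$ is even.*

PROOF. At a solution $t\in J$, the quantity $y/\sigma+\sigma s_t$ is bounded, so $\partial_tQ_t=O(\sigma)$. At a solution outside $J$, we have $\partial_tQ_t=0$. Thus $t-Q_t$, which runs from $-\infty$ to $\infty$, has positive derivative at each of its zeros. This proves existence, uniqueness, smoothness and (4). For $5\le\|x\|<6$ we have $Q_t>t_2$, so $T=Q_0$ there.

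Let $\tau>0$. Outside the compact set $Z=\{T\in J\}$, the function $T$ equals the strongly convex function $Q_0$. Consider a point of $Z$ and put $t=T$. On $\|x\|<6$, the function $Q_t$ has positive definite Hessian, and $Q_t(0)=O(\sigma^2)<t$. Hence $\nabla T=\nabla Q_t/(1-\partial_tQ_t)\ne0$. For every nonzero $\xi\perp\nabla T$, implicit differentiation gives

$$\xi^\top\nabla^2T\,\xi=\frac{\xi^\top\nabla^2Q_t\,\xi}{1-\partial_tQ_t}>0 .$$

By compactness, $\nabla^2T+L\,\nabla T\nabla T^\top$ is positive definite on $Z$ for some $L>0$.

We now apply the classical convexification [10]. Choose a smooth, compactly supported $\Lambda\ge0$ that equals $L$ on $J$. Define $\Gamma(0)=0$ and $\Gamma'(t)=\exp\int_0^t\Lambda$. Then

$$\nabla^2f=\Gamma'(T)\big(\nabla^2T+\Lambda(T)\nabla T\nabla T^\top\big)$$

is bounded and uniformly positive definite. Near the origin $T=Q_0$, so the origin is the minimizer. Evenness passes from the $Q_t$ to $T$ by uniqueness. □

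Since only ranks matter, we compute the drift with $T$ in place of $f$. The level sets of $T$ are null also for $\tau=0$, because $Q_t$ is quadratic in $y$.

### 4.2 The Drift for Small Step-Sizes

Let $J_c\subset J$ be a compact set such that $c_t\equiv0$ for $t\notin J_c$. Primes denote derivatives with respect to $t$, and $\nabla c_t$ is the gradient in $x$.

**LEMMA 4.** *Let $\mathcal I$ be a compact interval. Suppose that, for all $(x,u)\in D\times\mathcal I$, the zeros of $t\mapsto u+s_t(x)$ form a null set and those in $J_c$ are simple. Then $\tau=\tau(\sigma)\in(0,\sigma^2]$ can be chosen such that $\sigma^{-2}V_x(x,\sigma^2u)$ converges uniformly on $D\times\mathcal I$, as $\sigma\to0$, to*

$$W(x,u)=2\int_0^\infty\alpha(t)\operatorname{sign}(u+s_t(x))\,(\phi(t)b_t)'\,dt\;-\sum_{t\in J_c:\ u+s_t(x)=0}\frac{\alpha(t)\phi(t)}{t\,|s_t'(x)|}\,\nabla c_t(x). \tag{5}$$

*If $c\equiv0$ and all $s_t$ are linear, the same limit holds at the points $\varepsilon(x,\sigma^2u)$, uniformly in $0<\varepsilon\le1$.*

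PROOF. It suffices to prove convergence along all sequences in which $\sigma\to0$ and $(x,u)$ converges. Put $v_t=u+s_t(x)$. Let $Q_t^\pm$ and $T^\pm$ be the values at the two offspring. For $\|A\|\le1/\sigma$,

$$Q^\pm_t=(B+\sigma^2b_t\cdot A\pm\sigma v_t)^2+\sigma^2c_t(x\pm\sigma A)+\tau\|x\pm\sigma A\|^2. \tag{6}$$

We first take $\tau=0$. We restrict the expectation (2) to $\|A\|\le\sigma^{-1/2}$, which changes it by $o(\sigma^2)$.

*A change of variable.* Write $c_t(x\pm\sigma A)=\bar c_t\pm\sigma e_t$. Here $\bar c_t$ is even in $A$ and $e_t$ is odd in $A$. Moreover, $e_t=O(\|A\|)$ and $e_t=\nabla c_t(x)\cdot A+O(\sigma^2\|A\|^3)$. Given $A$ and $z\in\mathbb R$, define $t$ and $B$ by

$$t=z^2+\sigma^2(v_t^2+\bar c_t),\qquad B=z-\sigma^2b_t\cdot A .$$

The first equation is a fixed point equation for a contraction. Its solution is even in $A$ and satisfies $t=z^2+O(\sigma^2)$ and $\partial t/\partial z=2z(1+O(\sigma^2))$. Hence $z\mapsto B$ is a diffeomorphism that equals the identity outside a bounded set. Expanding the Gaussian density and the Jacobian gives

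$$\varphi(B)\,dB=\Big(1+\sigma^2z\,(b_t-2b_t')\cdot A+O\big(\sigma^4(1+\|A\|^2)\big)\Big)\varphi(z)\,dz. \tag{7}$$

At this value of $t$, (6) reads $Q_t^\pm=t\pm\sigma G$ with $G=2zv_t+\sigma^2e_t$. By (4),

$$\operatorname{sign}(T^+-T^-)=\operatorname{sign}G. \tag{8}$$

For fixed $A$ and small $\sigma$, the set of $z$ with $G=0$ is null. For $t\notin J_c$, this follows from the hypothesis. On $J_c$, both $|z|$ and $|v_t|+|v_t'|$ are bounded away from zero, so the zeros of $G$ are simple.

*The pull hardly depends on $A$.* Regard $T^\pm$ as functions of $(A,z)$. If $z^2\notin[t_1/2,2t_2]$, then $T^\pm=(z\pm\sigma u)^2$ does not depend on $A$. Otherwise $z$ is bounded, and at an arbitrary level $r$,

$$Q_r^\pm=\big(z+\sigma^2(b_r-b_t)\cdot A\pm\sigma v_r\big)^2+\sigma^2c_r(x\pm\sigma A).$$

This expression has Lipschitz constant $O(\sigma)$ in $r$. At $r=T^\pm(0,z)$ we have $r-t=O(\sigma)$, so it differs from its value for $A=0$ by $O(\sigma^3\|A\|)$. Consequently,

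$$T^\pm(A,z)=T^\pm(0,z)+O(\sigma^3\|A\|).$$

Conditionally on any $A$ with $\|A\|\le1/\sigma$, the variable $T^+$ has a uniformly bounded density on $[t_1/4,4t_2]$. Indeed, each such value is attained for at most two $B$, and $|\partial T^+/\partial B|$ is bounded away from zero there. Property (P1) now yields

$$\Pi(T^+,T^-)=\Pi_0(z)+O(\sigma^3\|A\|)+o(\sigma^2), \tag{9}$$

where $\Pi_0(z)=\Pi(T^+(0,z),T^-(0,z))$. By (P2), $\Pi_0(z)\to\alpha(z^2)$ locally uniformly.

*The two terms.* Insert (7)–(9) into (2). With $z$ now standard normal and independent of $A$,

$$\sigma^{-2}V_x=-E\big[\Pi_0\operatorname{sign}(G)\,z\,((b_t-2b_t')\cdot A)\,A\big]-\sigma^{-2}E[\Pi_0\operatorname{sign}(G)\,A]+o(1).$$

By dominated convergence, the first term tends to

$$-E\big[\alpha(z^2)\,|z|\operatorname{sign}(v_{z^2})\,(b_{z^2}-2b'_{z^2})\big].$$

We have $E[|z|h(z^2)]=\int_0^\infty h\phi\,dt$ for bounded $h$, and $\phi\,(2b'-b)=2(\phi b)'$. The limit is therefore the integral term in (5).

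In the second term, average over $A$ and $-A$. Since $t$ is even in $A$ and $e_t$ is odd, the term equals

$$-\sigma^{-2}E\big[\Pi_0\operatorname{sign}(e_t)\,1_{\{|2zv_t|<\sigma^2|e_t|\}}\,A\big].$$

For fixed $A$, the indicator confines $t$ to shrinking neighborhoods of the finitely many zeros $t_*\in J_c$ of the limiting function $v$. Near each of the two points $z=\pm\sqrt{t_*}$, it selects a set of length

$$\sigma^2\Big(\frac{|\nabla c_{t_*}(x)\cdot A|}{2t_*|v'_{t_*}|}+o(1)\Big).$$

The total length is uniformly $O(\sigma^2\|A\|)$, because the zeros are simple. Dominated convergence and $E[(\nabla c\cdot A)A]=\nabla c$ give the sum in (5).

*The choice of $\tau$.* Fix a small $\sigma$. On the event that all $\|A^i\|\le\sigma^{-1/2}$, there are almost surely no ties at $\tau=0$. The ranking is then locally constant in $(\tau,x,u)$. The complementary event contributes $o(\sigma^2)$ to $V$. By dominated convergence and compactness, a sufficiently small $\tau>0$ changes $V$ by $o(\sigma^2)$, uniformly in $(x,u)$.

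*The last assertion.* Scaling the point by $\varepsilon$ replaces $v_t$ by $\varepsilon v_t$. For $\tau=0$ we still have $\operatorname{sign}G=\operatorname{sign}(zv_t)$, and all estimates remain uniform. To choose $\tau$, note from (4) and (6) that the order within a pair is given by the sign of

$$(Q_r^+-Q_r^-)/(4\sigma\varepsilon)=(B+\sigma^2b_r\cdot A)\,v_r+\tau\,x\cdot A\qquad\text{at }r=T^- .$$

The right-hand side extends continuously to $\varepsilon=0$. For $\tau=0$ it is almost surely nonzero, including at $\varepsilon=0$, where it equals $zv_t$. The compactness argument therefore applies with $\varepsilon\in[0,1]$ as a further parameter. □

### 4.3 Prescribing the Drift

Formula (5) is additive over disjoint intervals of levels. We can thus assemble a vector field from separate blocks.

**THEOREM 2.** *For every mirrored rule there is $\kappa>0$ with the following property. Let $n\ge1$, let $U:D\to\mathbb R^n$ be continuous, and let $\varepsilon>0$. For every sufficiently small $\sigma$, there are a smooth, strongly convex $f$ on $\mathbb R^{n+1}$ with Lipschitz gradient and minimizer $0$, a number $\theta\in(0,1]$, and numbers $0<y_1<y_2<y_3<y_4\le\varepsilon\theta$ such that, for all $x\in D$,*

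$$V_y(x,y)\ge\kappa\ \text{ if }y\le y_2,\qquad V_y(x,y)\le-\kappa\ \text{ if }y\ge y_3, \tag{10}$$

$$\|\theta^{-1}V_x(x,y)-U(x)\|\le\varepsilon\ \text{ if }y_1\le y\le y_4. \tag{11}$$

*If the profile is not nondecreasing, $f$ can be chosen even.*

PROOF. Even polynomials separate the points of $D$, so they are dense in $C(D)$. The homogeneous polynomials of degree $2k$ are spanned by the powers $(l\cdot x)^{2k}$, with $l$ ranging over any nonempty open set. We may therefore assume that $U$ is a finite sum

$$U(x)=\sum_j(l_j\cdot x)^{2k_j}q_j,\qquad q_j\in\mathbb R^n,\qquad l_j\cdot x>0\text{ on }D .$$

Choose a short open interval $I\subset(0,\infty)$. If $\Psi$ is not nondecreasing, choose it such that $\alpha'<0$ on $I$. We take $I$ so short that two compact intervals in $(0,\infty)$, one on either side of $\bar I$, have a union $M$ with

$$\int_M\alpha\phi\,dt\ge\frac34\int_0^\infty\alpha\phi\,dt. \tag{12}$$

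Each block below lives on its own open interval of levels $(a,a')$, and these intervals are disjoint. On each, we use $\beta(t)=\exp(-1/((t-a)(a'-t)))$, which is positive and analytic and extends smoothly by zero. We first treat the case in which $\Psi$ is not nondecreasing.

*One block for each term of $U$.* Use a subinterval of $I$ and drop the index $j$. For $r\in\mathbb R$, put $\ell=l\cdot x$ and $\eta=q\cdot x-r\ell$, and define

$$C_r(x)=\frac{\ell^2+\eta^2}2-\theta_0\Big(\ell^{2k+1}\eta+\frac{r\,\ell^{2k+2}}{2k+2}\Big).$$

This function is even. At points where $\eta=0$, differentiation gives

$$\nabla C_r=\ell\,l-\theta_0\ell^{2k+1}q. \tag{13}$$

Let $r(t)$ be a nonconstant affine function whose values on the middle third of the interval cover the range of $(q\cdot x)/(l\cdot x)$ on $D$. For bounded $r,\ell,\eta$, the Hessian of $C_r$ in the variables $(\ell,\eta)$ is the identity plus $O(\theta_0)$. Fix one $\theta_0\in(0,1]$ for all blocks such that every $C_{r(t)}$ is convex on $\|x\|\le6$.

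Let $\chi\ge0$ be a smooth cutoff that equals one on the middle third and whose support is a compact subinterval. These supports form $J_c$. For $\delta>0$, set

$$s_t(x)=\delta\beta(t)\big(q\cdot x-r(t)\,l\cdot x\big),\qquad c_t=\delta\chi(t)\frac{t\,\beta(t)|r'|}{\alpha(t)\phi(t)}\,C_{r(t)} .$$

For $x\in D$, the function $t\mapsto s_t(x)$ has exactly one zero in the interval. It lies in the middle third, and there $|s_t'(x)|=\delta\beta(t)|r'|\ell>0$. By (13), its contribution to (5) at $u=0$ is

$$-\nabla C_{r(t)}/\ell=-l+\theta_0(l\cdot x)^{2k}q .$$

For fixed $\delta$ and small $u$, the function $u+s_t(x)$ still has exactly one zero in the support of $\chi$. This zero is simple, and its contribution converges to the displayed one as $u\to0$, uniformly on $D$. The contribution of the block to the integral in (5) is $O(\delta)$, uniformly in $u$.

*A repelling block.* On a further subinterval of $I$, let $c_t=0$ and $s_t(x)=L\beta(t)\sum_jl_j\cdot x$ with $L>0$. For $u\ge0$, the sign in (5) is positive on this interval. Integration by parts gives the contribution

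$$2L\Big(\int(-\alpha')\,\phi\,\beta\,dt\Big)\sum_jl_j. \tag{14}$$

Since $\alpha'<0$, we can choose $L$ such that (14) equals $\sum_jl_j$. The blocks defined so far then add up to $\theta_0U+O(\delta)$ as $u\downarrow0$.

*Two blocks that confine $y$.* Take two bounded open intervals that cover $M$, are disjoint from $I$, and are bounded away from zero. On them, let $c_t=0$ and $s_t(x)=-\delta'\beta(t)\,e_1\cdot x$ with $\delta'>0$. They contribute $O(\delta')$ to (5). There are numbers $0<u_2<u_3$, proportional to $\delta'$, such that

$$u_2<-s_t(x)<u_3\qquad\text{for }t\in M,\ x\in D. \tag{15}$$

Put $u_1=u_2/2$ and $u_4=2u_3$.

*Proof of (11).* Choose first $\delta$ and then $\delta'$ so small that $u_4\le\varepsilon\theta_0$ and that, on $D\times[u_1,u_4]$, the zeros in $J_c$ are simple and $\|W-\theta_0U\|\le\varepsilon\theta_0/2$. Outside the blocks, $u+s_t(x)=u>0$. Inside each block, this function is analytic and tends to $u$ at the endpoints, so it has finitely many zeros. Lemmas 3 and 4 therefore apply. They give an even $f$ and (11), with $\theta=\sigma^2\theta_0$ and $y_i=\sigma^2u_i$.

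*Proof of (10).* Consider a sequence with $\sigma\to0$ in which $x$ converges in $D$ and $u=y/\sigma^2$ converges in $[u_3,\infty]$. By (4) and (6), for fixed $N$ and small $\sigma$, the sign of $T^+-T^-$ is that of

$$(B+\sigma^2b_t\cdot A)(u+s_t(x))+O(\sigma^2\|A\|)\qquad\text{at }t=T^- .$$

If $u\to\infty$, this sign is eventually that of $B$. Let $p_*>0$ be the minimum of $\sum_ip_i$ over all rankings. Then (1) gives $\limsup V_y\le-p_*E\min_i|B^i|$.

If $u$ has a finite limit, then $T^\pm\to B^2$. By (15), the sign is eventually that of $B$ whenever $B^2\in M$. From (2), (P2) and (12), we obtain $\limsup V_y\le-\frac12\int_0^\infty\alpha\phi\,dt$.

Let $\kappa$ be half the smaller of these two positive constants. It depends only on the rule, and the second inequality in (10) holds for all small $\sigma$. The first follows in the same way.

*An arbitrary profile.* Here we omit the repelling block, set $\theta_0=1$, and replace the block of each term by

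$$s_t(x)=\delta\beta(t)\big(l\cdot x-r(t)\big),\qquad c_t(x)=-\delta\chi(t)\frac{t\,\beta(t)|r'|}{\alpha(t)\phi(t)}\,r(t)^{2k}\,q\cdot x .$$

Now $r(t)$ is chosen to cover the range of $l\cdot x$ on the middle third. Each $c_t$ is linear, hence convex. At $u=0$, the unique zero contributes $(l\cdot x)^{2k}q$. The rest of the proof is unchanged, except that $f$ need not be even. □

The repelling block alone gives the converse of Theorem 1(b).

**THEOREM 3.** *For a mirrored rule, the following are equivalent.*

*(i) The profile is nondecreasing on $[0,1]$.*

*(ii) For every symmetric convex $f$, in any dimension, and every $\sigma>0$, inequality (3) holds for some $\kappa,R>0$.*

*If they fail, then for every small $\sigma$ there is a smooth, strongly convex, even function on $\mathbb R^2$ such that $V(X)\cdot X>0$ at all nonzero points of a segment ending at the optimum.*

PROOF. Theorem 1(b) shows that (i) implies (ii). Suppose that (i) fails. Take $n=1$ and use only a repelling block, scaled such that (14) equals one. Apply the last assertion of Lemma 4 with $x=2$ and $u=1/m$. Since $|V_y|\le m$, the points $X=\varepsilon(2,\sigma^2/m)$ satisfy

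$$V(X)\cdot X\ge\varepsilon\sigma^2\big(2-o(1)-1\big)>0$$

for small $\sigma$ and all $0<\varepsilon\le1$. □

The criterion is easy to evaluate, because on $(0,1)$ the derivative $\Psi'$ is a positive combination of the differences $a_{\ell+1}-a_\ell$. Lemma 1 gives the following.

- Random mirroring with pairwise selection satisfies it if and only if $w_1=\dots=w_m$. This includes the case in which all offspring are mirrored.
- Selective mirroring violates it whenever $m-\lambda_{\rm m}<\mu<m$, since then $\Psi(1)=0$.
- Plain mirroring satisfies it with centered ranks. For $m\ge2$, it violates it with the weights $w_j\propto\max\{0,\ln(m+\frac12)-\ln j\}$, again because $\Psi(1)=0$.

### 4.4 Behavior of the Iterates

The next result transfers Theorem 2 to the stochastic algorithm over an infinite time horizon. It uses the pseudo-trajectory argument of stochastic approximation [5]. Write $X_k=(x_k,Y_k)$. Let $x(\cdot)$ be the piecewise linear path that passes through $x_k$ at time $\theta\sigma\sum_{j<k}\gamma_j$.

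**COROLLARY 2.** *Let $U$ be Lipschitz, with flow $\Phi$. Let $K\subset\operatorname{int}D$ be compact and forward invariant, with $\Phi_1(K)\subset\operatorname{int}K$. For every mirrored rule and all $\varepsilon,p>0$, there are $f,\sigma,\theta$ as in Theorem 2 and numbers $\bar y,\bar\gamma>0$ with the following property. Suppose that $x_0\in K$, $|Y_0|\le\bar y$, and that the learning rates are deterministic and positive with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2\le\bar\gamma$. Then, with probability at least $1-p$,*

$$x(i)\in K\quad\text{and}\quad\|x(i+t)-\Phi_t(x(i))\|\le\varepsilon\qquad\text{for all integers }i\ge0\text{ and all }t\in[0,1].$$

PROOF. We may assume that $\varepsilon$ is smaller than the distance from $K$ to $\partial D$ and the distance from $\Phi_1(K)$ to the complement of $K$. Apply Theorem 2 with an accuracy $\varepsilon'$ to be chosen, and set $\bar y=\varepsilon'$. Take $0<\delta\le\varepsilon'$ with $5\delta<\min\{y_2-y_1,\,y_4-y_3\}$.

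Let $\bar\gamma$ be so small that $\gamma_k\sigma m\le\delta$ for all $k$ and $\sigma^2m^2d\,\bar\gamma\le p\delta^2$, where $d=n+1$. By Doob's inequality, with probability at least $1-p$,

$$\sup_k\Big\|\sum_{j<k}\gamma_j\sigma\,(S_j-V(X_j))\Big\|\le\delta .$$

We work on this event, as long as $x_k\in D$. Each step has length at most $3\delta$, and the noise accumulated between any two times is at most $2\delta$.

By (10), an initial stay above $y_3$ or below $y_2$ ends before $\sigma\sum_{j<k}\gamma_j$ exceeds $O(\varepsilon')$. Every later excursion starts within $3\delta$ of $[y_2,y_3]$ and, again by (10), stays within $5\delta$ of it. Thus $Y_k\in[y_1,y_4]$ after the initial stay, and (11) applies. During the initial stay, $x_k$ moves by $O(\varepsilon')$. It follows that

$$\Big\|x(i+t)-x(i)-\int_i^{i+t}U(x(s))\,ds\Big\|\le C\varepsilon'\qquad(0\le t\le1),$$

where $C$ depends only on the rule and on $U$.

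For small $\varepsilon'$, Gronwall's inequality gives the asserted estimate whenever $x(i)\in K$. This estimate keeps the path in the interior of $D$ and implies $x(i+1)\in K$. Induction on $i$ completes the proof. □

For example, take $n=2$, $\xi=x-2e_1$ and

$$U=(1-4\|\xi\|^2)\,\xi+(-\xi_2,\xi_1),\qquad K=\{1/4\le\|\xi\|\le3/4\}.$$

Consider Algorithm 1 with random mirroring, $\lambda_{\rm m}\ge1$ and $w_1>w_m$. Corollary 2 gives a smooth, strongly convex, even function on $\mathbb R^3$ on which, with high probability, the iterates wind around the annulus forever. With the same function, weights, step-size and learning rates, but $\lambda_{\rm m}=0$, they converge to the optimum almost surely by Corollary 1.

### 4.5 Scale-Invariant Step-Size on Norms

Finally, let the step-size be proportional to the distance to the optimum, as in [4]. Write $V_\sigma$ for the drift at step-size $\sigma$. The mean dynamics for small learning rates is

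$$\dot X=\sigma(X)\,V_{\sigma(X)}(X),\qquad\sigma(X)=\sigma\|X\|/2. \tag{16}$$

For the rules of Theorem 1(a) and (c), $\|X\|$ decreases along (16) on every norm.

**COROLLARY 3.** *Consider a mirrored rule whose profile is not nondecreasing. For every sufficiently small $\sigma$, there is a norm, in some dimension, on which all solutions of (16) from an open set of starting points diverge exponentially.*

PROOF. Apply Theorem 2 with $n=1$, $U\equiv1$ and a small $\varepsilon$ to obtain an even $f$ on $\mathbb R^2$. For $R>0$, choose $C$ such that $C_p=f(p)-\nabla f(p)\cdot p+C\ge0$ for $\|p\|\le R$. On $\mathbb R^2\times\mathbb R^\nu$, define the strictly convex norm

$$F(z,\xi)=\max_{\|p\|\le R}\Big(\nabla f(p)\cdot z+C_p\frac{\|\xi\|}{\sigma\sqrt\nu}\Big)+\frac{\|(z,\xi)\|}{\nu}.$$

For both $f$ and $F$, the function $\psi$ in the proof of Lemma 2 is strictly convex for almost every $N_\perp$. Hence ties have probability zero, and the drifts $V^f$ and $V^F$ are continuous away from the origin.

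Let $z\in D\times[y_1,y_4]$ and $\|\xi\|\le1$. As $\nu\to\infty$, the factor multiplying $C_p$ tends to one in probability at every offspring, and the last term of $F$ tends to zero. The values of $F$ thus tend to those of $f+C$ at offspring whose first component lies in the ball of radius $R$. Choosing first $R$ and then $\nu$ large, we make the probability $\pi$ that the two rankings differ uniformly small.

Applying the Cauchy–Schwarz inequality in each fixed direction gives

$$\|V^F_\sigma(z,\xi)-(V^f_\sigma(z),0)\|\le2m\sqrt\pi .$$

We make this error small compared with $\theta$ and $\kappa$.

Put $Z=2X/\|X\|$ and $V=V_\sigma^F(Z)$. By homogeneity, (16) becomes

$$\dot Z=\sigma\Big(V-\frac{V\cdot Z}4Z\Big),\qquad\frac d{dt}\ln\|X\|=\frac\sigma4\,V\cdot Z .$$

Consider the set of $Z=(x,y,\xi)$ with $\|Z\|=2$, $x>0$, $y_2\le y\le y_3$ and $\|\xi\|\le1$. On it, $3/2\le x\le2$. From (11) and $y\le\varepsilon\theta$, we obtain $V\cdot Z\ge\theta$ for small $\varepsilon$. Hence $\|\xi\|$ strictly decreases where $\|\xi\|=1$. By (10), $y$ moves strictly inward at $y_2$ and at $y_3$. The set is therefore forward invariant, and on it $\ln\|X\|$ grows at rate at least $\sigma\theta/4$. □

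## 5. SUMMARY AND CONCLUSION

We have characterized the mirrored rules that are locally attracted to the optimum of every symmetric convex function: they are exactly those with a nondecreasing profile. For every other mirrored rule, smoothness, strong convexity and symmetry together still permit an approximation of any prescribed dynamics, at the cost of one extra variable. Pairwise selection removes a bias in the length of the recombined step, but together with unequal weights it can introduce a bias in its direction. Pairwise selection with equal weights and plain mirroring with centered ranks are globally safe on symmetric convex functions. By Theorem 2, this guarantee depends on the symmetry.

The counterexamples have definite limits. They are very ill-conditioned and are built for a given step-size. The statements about the iterates require small learning rates. A practical step-size rule may leave the critical regime by reducing $\sigma$, and we make no claim about cumulative step-size adaptation or covariance matrix adaptation.

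The fastest setting found in [4] uses selective mirroring with $\lambda_{\rm m}\approx0.19\,m$ and $\mu\approx0.7\,m$. It lies in the range $\mu\le m-\lambda_{\rm m}$, where the profile vanishes and our construction does not apply. Whether this variant is attracted to the optimum of every symmetric convex function remains open.
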